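# Decode or Align: Canceling a Known State in the Very Strong Gaussian Z Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the three-message Gaussian Z channel with input powers $P_1,P_2$ and a very strong crossover gain, $a^2>1+P_1$. The receivers are disturbed by jointly Gaussian states of fixed finite power, known non-causally at both encoders. We ask which points of the state-free capacity region remain achievable on the face where the first user is at its single-user capacity. Two mechanisms suffice: the first receiver can decode the interfering dirty paper codeword, or that codeword can be aligned in a lattice. We prove three matching converses, valid for arbitrary codes. If $P_2\ge2$, the whole face survives if and only if the decoding condition holds. If $P_2\ge12$, and decoding would fail even without the first user's signal and receiver noise, then the alignment condition determines exactly which maximal points of the face with a positive rate to the second receiver survive. If $P_2\ge1+2\sqrt{1+P_1}$, the Z-interference channel keeps its state-free capacity region if and only if one of the two mechanisms applies.

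## I. Introduction

In the Z channel, the first transmitter has a message for the first receiver, and the second transmitter has one message for each receiver. The model is due to Vishwanath, Jindal and Goldsmith [1]. Liu and Ulukus [2] bounded its Gaussian capacity region, and Chong, Motani and Garg [3] found that region for a moderately strong crossover link. Deleting the cross message gives the Z-interference channel.

Gel'fand and Pinsker [4] found the capacity of a channel whose state is known non-causally at the encoder. Costa [5] showed that an additive Gaussian state then costs nothing, and the same holds for Gaussian multiple access and broadcast channels [6]. Hajizadeh and Monemizadeh [7] studied the Z channel, which joins these two models, and sought to remove the state by dirty paper coding and by lattice strategies. Related schemes for interference channels appear in [8], [9].

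Duan, Liang and Shamai [10], and Sun, Duan, Liang and Shamai [11], asked when the state can be fully canceled. For the very strong Z-interference channel they showed that it can if the first receiver is able to decode the auxiliary codeword of the second transmitter. This is a sufficient condition, and we know of no matching converse at finite state power. Converses such as that of [12] use a message that both receivers must decode. Here the first receiver need not decode the interference, and with lattice codes it can avoid doing so.

In this paper we prove that, under explicit conditions, decoding and alignment are the only two possibilities. We treat the face $R_{11}=\frac12\log(1+P_1)$ of the state-free region, which runs from the Z-interference corner to a multiple access corner.

The converse finds additive structure in an arbitrary optimal code. Each encoder is forced to produce Costa's auxiliary codeword. The first receiver is forced to learn the sum of two such codewords, and the entropy available for that sum is limited. A lower bound on the entropy of the sum, in the spirit of the Cauchy–Davenport inequality, then gives the two alternatives. We use the transportation method of Polyanskiy and Wu [13] throughout. The principle that a capacity-achieving code acts as Gaussian noise on a receiver that cannot decode it is also found in [14].

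Section II gives the definitions and Section III the results. Section IV describes the coding scheme, and Section V concludes. The converse is proved in the Appendix.

## II. Definition

The channel is
$$
Y_1=X_1+aX_2+S_1+Z_1,\qquad Y_2=X_2+S_2+Z_2 .
$$
The noises are standard Gaussian. The pair $(S_1,S_2)$ is centered Gaussian with variances $Q_1,Q_2$ and covariance $Q_{12}$, and may be degenerate. The state pair and the two noises are independent and i.i.d. over time. The model of [7] has $S_1=h_{12}S$ and $S_2=h_{21}S$ with $S\sim\mathcal N(0,Q)$.

The messages $M_{11},M_{21},M_{22}$ are uniform and independent of each other and of the states. Encoder 1 knows $M_{11}$, encoder 2 knows $(M_{21},M_{22})$, and both know the two state sequences. The inputs satisfy $\mathbb E|X_k^n|^2\le nP_k$, with $P_k>0$. Receiver 1 decodes $(M_{11},M_{21})$ and receiver 2 decodes $M_{22}$.

The capacity region $\mathscr C$ is the closure of the set of triples $(R_{11},R_{21},R_{22})$ achievable with vanishing average error probability. We write $\mathscr C_0$ for the region without states, and $C(x)=\frac12\log(1+x)$. **Throughout, $a^2>1+P_1$.**

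**Definition 1.** For $0\le w\le a^2P_2$, let
$$
\mathbf R(w)=\left(C(P_1),\ C\Big(\frac{w}{1+P_1}\Big),\ C\Big(\frac{a^2P_2-w}{a^2+w}\Big)\right).
$$

**Definition 2.** With $G$ an independent standard Gaussian variable, the *effective crossover gain* is
$$
\Delta=a^2-\operatorname{Var}\big(S_1-aS_2\,\big|\,S_2+\sqrt{1+P_2}\,G\big)
=\frac{(a(1+P_2)+Q_{12})^2}{1+P_2+Q_2}-a^2P_2-Q_1 .
$$

## III. The Main Result

We first identify the face under study, using the arguments of [13], [15].

**Lemma 1.** Every triple in $\mathscr C$ with $R_{11}=C(P_1)$ is dominated by some $\mathbf R(w)$. Every $\mathbf R(w)$ belongs to $\mathscr C_0$.

The endpoint $w=a^2P_2$ involves only a multiple access channel, so it always belongs to $\mathscr C$ [6]. The other points are the subject of our theorem.

**Theorem 1.** Let $a^2>1+P_1$ and $0\le w<a^2P_2$. Consider the decoding condition
$$
\Delta\ge1+P_1 \tag{D}
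$$
and the alignment condition
$$
\frac{(a^2+w)(a^2P_2-w)}{a^2(1+P_2)}\ \ge\ \frac{(1+P_1+w)^2}{P_1}. \tag{L}
$$

1. If (D) or (L) holds, then $\mathbf R(w)\in\mathscr C$.
2. If both fail, then $\mathbf R(w)\notin\mathscr C$ in each of the following cases:
   - (a) $w\ge2|a|\sqrt{1+P_1}$;
   - (b) $\Delta\le0$ and $P_2\ge12$;
   - (c) $w=0$ and $P_2\ge1+2\sqrt{1+P_1}$.

**Corollary 1.1.** Suppose $P_2\ge2$, or more generally $|a|P_2>2\sqrt{1+P_1}$. The face $R_{11}=C(P_1)$ of $\mathscr C_0$ is contained in $\mathscr C$ if and only if (D) holds. In particular, $\mathscr C\ne\mathscr C_0$ when (D) fails. For the model of [7], condition (D) reads
$$
a^2\ge1+P_1+\frac{(1+P_2)(h_{12}-ah_{21})^2Q}{1+P_2+h_{21}^2Q}.
$$

**Corollary 1.2.** Suppose $P_2\ge1+2\sqrt{1+P_1}$. The state-dependent Z-interference channel ($R_{21}=0$) has capacity region $[0,C(P_1)]\times[0,C(P_2)]$ if and only if
$$
\Delta\ge1+P_1\qquad\text{or}\qquad a^2\ge\frac{(1+P_1)^2(1+P_2)}{P_1P_2}.
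$$

*Proof.* Part 1 of the theorem is proved in Section IV. Part 2 and Lemma 1 are proved in the Appendix. Corollary 1.1 follows because its hypothesis makes case (a) non-empty. Corollary 1.2 follows from case (c). ∎

*Remark 1.* Condition (D) is the condition $I(V;Y_2)\le I(V;Y_1)$ of [11, Sec. 3.2], evaluated at Costa's auxiliary variable. Under the hypothesis of Corollary 1.2, that condition is therefore necessary below the lattice threshold and unnecessary above it.

*Remark 2.* The cross message changes the answer. Take $P_1=1$, $P_2=15$, $a=10$, and independent states with $Q_1=Q_2=2$. Then $\Delta<0$ and case (b) applies. Along the curve $\mathbf R(w)$ the rate $R_{21}$ ranges from $0$ to about $4.78$ bits. The points with $R_{21}$ up to about $1.16$ bits are achievable. No other point is, apart from the multiple access endpoint.

## IV. Lattice Strategies

From now on we multiply the second output by $a$ and keep the symbols $Y_2,S_2,Z_2$ for the scaled variables. With $W=aX_2$, $N=a^2$ and $P=P_1$,
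$$
Y_1=X_1+W+S_1+Z_1,\qquad Y_2=W+S_2+Z_2,\qquad \operatorname{Var}Z_2=N .
$$
Put
$$
s=NP_2-w,\quad D=N+w+s,\quad A=1+P+w,\quad \alpha=\frac sD,\quad d=\frac{s(N+w)}D,\quad t=\frac{A^2}P .
$$
Condition (L) says that $d\ge t$. Given a splitting $W=W_0+W'$, define
$$
\begin{gathered}
\Sigma=W_0+S_1,\qquad V=W_0+\alpha S_2,\qquad V'=W'+\frac wA\Sigma,\\
U=\frac APX_1+S_1-\alpha S_2,\qquad B=U+V=\frac APX_1+\Sigma .
\end{gathered}\tag{1}
$$
When $w=0$, the variable $V'$ is omitted everywhere.

The *Gaussian model* is the scalar model in which $X_1,W',W_0$ are centered Gaussian with variances $P,w,s$, independent of each other and of the states and noises. A star marks quantities computed in this model. Direct computation gives $\operatorname{Var}^*(V|Y_2)=d$. For $v(u)=\operatorname{Var}^*(V\mid\Sigma+\sqrt u\,G)$ and $u\ge0$, it gives
$$
v(u)-d=\alpha^2\operatorname{Var}^*(Y_2)\,\frac{u-w-\Delta}{s+Q_1+u}. \tag{2}
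$$

*Proof of Theorem 1, part 1.* The scheme combines lattice dirty paper coding [16] with alignment, as in [17], [18], [9].

We use [19, Theorems 2 and 3 and Remark 4]. These provide chains of nested lattices with any prescribed decreasing limiting second moments. A pair in the chain with second moments $x>y$ has limiting rate $\frac12\log(x/y)$. Nearest neighbor decoding succeeds with high probability if the noise is a linear combination of independent dithers and Gaussian vectors, with variance below the second moment of the lattice.

Fix a small $\epsilon>0$ and take three coarse–fine pairs:

| Variable | Message | Coarse second moment | Fine second moment |
|---|---|---|---|
| $V$ | $M_{22}$ | $s$ | $(1+\epsilon)d$ |
| $V'$ | $M_{21}$ | $w$ | $(1+\epsilon)w(1+P)/A$ |
| $U$ | $M_{11}$ | $t$ | $(1+\epsilon)t/(1+P)$ |

The rates tend to $\mathbf R(w)$ as $\epsilon\to0$. If (L) holds, choose the fine lattice of $V$ inside the coarse lattice of $U$.

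***Encoding:*** Each message selects a coset of its coarse lattice in its fine lattice, and the coset is shifted by an independent uniform dither. The encoders choose $W_0$, $W'$ and $(A/P)X_1$ in the coarse Voronoi cells so that $V$, $V'$ and $U$ in (1) lie in the selected cosets. The three chosen vectors are uniform on their cells, and independent of each other and of the states.

***Decoding:*** Receiver 2 decodes $V$ from $\alpha Y_2$, since the error has variance $d$. Receiver 1 decodes $V'$ from $(w/A)Y_1$, since the error has variance $w(1+P)/A$. It then forms
$$
\frac A{1+P}(Y_1-V')=U+V+\frac A{1+P}\Big(Z_1-\frac{X_1}P\Big),
$$
in which the last term has variance $t/(1+P)$.

Under (L), the sum $U+V$ lies in a known shift of the fine lattice of $U$. Receiver 1 decodes it and reduces it modulo the coarse lattice of $U$, which removes $V$. Under (D), the linear estimate of $V$ from $Y_1$ has error variance $v(A)\le d$, by (2). Receiver 1 then decodes $V$, subtracts it, and decodes $U$.

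Finally, shrink all lattices by a factor close enough to one that the decoding margins remain. The inputs then violate their power constraints with vanishing probability. Replace such inputs by zero and fix good values of the dithers. ∎

## V. Conclusion

For the very strong Gaussian Z channel with $P_2\ge2$, we found the exact condition under which a state of finite power leaves the face $R_{11}=C(P_1)$ intact. In the three cases of Theorem 1, we also decided the achievability of individual points of that face. For $P_2\ge12$, the only undecided points have both $0<\Delta<1+P_1$ and $w<2|a|\sqrt{1+P_1}$. We have not determined the size of the rate loss or the rest of the capacity region.

## VI. Appendix

### A. Conventions and three lemmas

All limits in the block length $n$ are taken along a fixed free ultrafilter, so that they exist. A *vector* is a sequence of random vectors $\xi\in\mathbb R^n$ with $\mathbb E|\xi|^2=O(n)$. Put $\langle\xi,\eta\rangle=\lim\frac1n\mathbb E[\xi\cdot\eta]$, and write $\xi\approx\eta$ if $\|\xi-\eta\|=0$.

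The symbols $h,H,I$ denote limits of entropies and mutual informations divided by $n$, in nats. Let $g(x)=\frac12\log(2\pi e x)$. Unless stated otherwise, $G$ is a fresh standard Gaussian vector, independent of all earlier variables.

We call $Y$ *smooth given $F$* if $Y=T+Z$, where $Z\sim\mathcal N(0,\tau I)$ is independent of $(T,F)$ and $\tau>0$ is fixed. Its *score* is
$$
\rho=-\nabla\log p(Y|F)=\mathbb E[Z|Y,F]/\tau .
$$
We call $\xi$ *white given $F$* if, on an enlarged probability space, $\xi\approx\xi'$ for a centered i.i.d. Gaussian vector $\xi'$ independent of $F$. Zero variance is allowed.

**Lemma 2.** Let $Y=T+Z$ be smooth given $F$, with score $\rho$.

(i) For every vector $\xi$, however it depends on the other variables,
$$
h(Y+\xi|F)\le h(Y|F)+\langle\rho,\xi\rangle+\frac{\|\xi\|^2}{2\tau}. \tag{3}
$$
In particular, if $Y'\approx Y$ is also smooth given $F$, then $h(Y'|F)=h(Y|F)$.

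(ii) $\langle\rho,Y\rangle=1$, $\langle\rho,Z\rangle=\tau\|\rho\|^2$, and $h(Y|F)\ge g(1/\|\rho\|^2)$.

(iii) Any vector with $\|\xi\|^2\le x$ and $h(\xi|F)\ge g(x)$, where $x>0$, is white given $F$ and has $\|\xi\|^2=x$.

(iv) If $T$ is white given $F$, then $\rho\approx Y/\|Y\|^2$.

*Proof.* The Hessian of $-\log p(y|F)$ is $I/\tau-\operatorname{Cov}(T|Y=y,F)/\tau^2\preceq I/\tau$. Bound the entropy of $Y+\xi$ by its cross-entropy with $p(\cdot|F)$ and expand around $Y$. This gives (i).

In (ii), the first identity is integration by parts and the second follows from the definition of $\rho$. The inequality is Stam's [20], combined with Jensen's inequality.

In (iii), the conditional relative entropy to $\mathcal N(0,xI)$ is $o(n)$. Talagrand's inequality [21] bounds the squared Wasserstein distance by $2x$ times this relative entropy, which supplies the coupling. Parts (i) and (iii) are the method of [13].

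For (iv), part (i) gives $h(Y+\epsilon Z|F)=g(\|T\|^2+(1+\epsilon)^2\tau)$. Comparing with (3) for both signs of $\epsilon$ gives $\|\rho\|^2=1/\|Y\|^2$. Hence $\langle\rho,Y\rangle=1$ is a case of equality in the Cauchy–Schwarz inequality. ∎

The same proofs apply to pairs of vectors. For a pair, Stam's inequality reads $h(Y|F)\ge2g(2/\|\rho\|^2)$. In (iii) the variance becomes a nonsingular $2\times2$ Gram matrix. In (iv) one gets $\|\rho\|^2=\langle\rho,\Lambda^{-1}Y\rangle=\operatorname{tr}\Lambda^{-1}$, where $\Lambda$ is the Gram matrix of $Y$, and hence $\rho\approx\Lambda^{-1}Y$.

For a vector $\xi$, define
$$
\mathsf H(\xi|F)=\sup_{\delta>0}I(\xi;\xi+\delta G\,|\,F).
$$
This quantity plays the role of the entropy of a codeword. It is subadditive in $\xi$ and decreases under further conditioning. It is unchanged if $\xi$ is multiplied by a nonzero constant, shifted by a function of $F$, or replaced by $\xi'\approx\xi$.

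If $\mathsf H(\xi|F)=0$, a diagonal argument gives $\delta_n\to0$ such that $\tilde\xi=\xi+\delta_nG$ satisfies $\tilde\xi\approx\xi$ and $I(\xi;\tilde\xi|F)=0$. A tilde always denotes a version of this kind.

The next lemma shows that an optimal dirty paper code must use Costa's auxiliary variable. It also limits what the receiver can learn about the encoder's variables.

**Lemma 3.** Let $X,\Sigma,M,K$ be functions of $\Omega$, and let $Z\sim\mathcal N(0,\tau I)$ be independent of $\Omega$. Put $Y=\Sigma+X+Z$, $p=\|X\|^2>0$ and $q=\|\Sigma\|^2$. Assume that

- $I(M;\Sigma|K)=0$ and $I(M;Y|K)=C(p/\tau)$;
- $\Sigma+\sqrt u\,G$ is white given $K$ for some $u\in(0,p+\tau)$.

Let $F$ be such that $Z$ is independent of $(\Omega,F)$ and $I(F;\Omega|Y,M,K)=0$. Then $Y$ is white given $K$, and

(i) $\mathsf H\big(X+\frac p{p+\tau}\Sigma\,\big|\,Y,M,K\big)=0$;

(ii) $I(F;\Omega|M,K)\le C\big(pq/(p+\tau)^2\big)$;

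(iii) $\mathbb E[\Sigma|Y,M,K,F]\approx qY/(q+p+\tau)$.

*Proof.* Let $Y_{x,z}=\Sigma+xX+zZ$ and $y=q+p+\tau$. We have
$$
I(M;Y_{x,z}|K)\le I(M;xX+zZ|\Sigma,K)\le C\Big(\frac{x^2p}{z^2\tau}\Big).
$$
Equality holds at $x=z=1$, so $X+Z$ is white given $(\Sigma,K)$. In particular $\langle X,\Sigma\rangle=0$. Adding noise shows that $xX+zZ$ is white given $(\Sigma,K)$ for $z\ge x>0$. By the second assumption, $Y_{x,z}$ is white given $K$ when, in addition, $x$ is near $1$.

Next, $I(F;Y_{x,z}|M,K)\le I(F;\Omega|M,K)$, with equality at $x=z=1$ by the assumption on $F$. With $\mathcal F=(M,K,F)$, we obtain for these $x,z$
$$
h(Y_{x,z}|\mathcal F)-h(Y|\mathcal F)\ge\frac12\log\frac{q+x^2p+z^2\tau}{y}+C\Big(\frac p\tau\Big)-C\Big(\frac{x^2p}{z^2\tau}\Big).
$$
Let $\rho$ be the score of $Y$ given $\mathcal F$. Compare this bound with (3), first along $x=z=1\pm\epsilon$ and then along $x=1$, $z=1+\epsilon$. Letting $\epsilon\downarrow0$ gives
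$$
\langle\rho,X+Z\rangle=\frac{p+\tau}y,\qquad \|\rho\|^2\ge J:=\frac1y+\frac p{\tau(p+\tau)} .
$$
Set
$$
r=\frac Yy+\frac Z\tau-\frac{X+Z}{p+\tau}=JY-\frac1\tau\Big(X+\frac p{p+\tau}\Sigma\Big).
$$
Then $\|r\|^2=J$, and Lemma 2(ii) gives $\langle\rho,r\rangle=\|\rho\|^2$. Hence $\|\rho-r\|^2=J-\|\rho\|^2\le0$, so $\rho\approx r$.

Taking $F$ constant proves (i). Stam's inequality gives
$$
C(p/\tau)+I(F;\Omega|M,K)=I(M,F;Y|K)\le\tfrac12\log(yJ),
$$
which is (ii). Finally, $\mathbb E[r-Z/\tau\,|\,Y,\mathcal F]\approx0$, which is (iii). ∎

When $K$ is present, we apply this lemma after subtracting from $\Sigma$ and $Y$ the linear estimate of $\Sigma$ from $K$.

Given $\xi$ and $F$, call $O$ an *observation of $\xi$ at SNR $\gamma$* if $O-k\xi$ is white given $(\xi,F)$, with variance $\sigma^2>0$ and $k^2/\sigma^2=\gamma$. Put $c(\gamma)=C(\gamma\|\xi\|^2)$.

**Lemma 4.** Suppose some observation of $\xi$ at SNR $\gamma_0$ is white given $F$. Then
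$$
i(\gamma):=I(\xi;\sqrt\gamma\,\xi+G|F)\ge c(\min\{\gamma,\gamma_0\}).
$$
Every observation $O$ at SNR $\gamma$ that is smooth given $F$ satisfies
$$
h(O|F)\ge g(\|O\|^2)-[c(\gamma)-c(\gamma_0)]^+ .
$$

*Proof.* The vector $\sqrt{\gamma_0}\,\xi+G$ is white given $F$. Scaling it and adding noise shows the same for every $\gamma\le\gamma_0$. Thus $i=c$ on $[0,\gamma_0]$, and $i$ is nondecreasing. Lemma 2(i) gives $h(O|F)=g(\sigma^2)+i(\gamma)$, which proves the second claim. ∎

### B. Proof of Lemma 1 and the structure of an optimal code

Write $S_1,S_2$ as linear combinations of a pair $S$ of independent standard Gaussian vectors, and give $S$ to the encoders. Take codes with vanishing error probability and limiting rates $(C(P),R_{21},R_{22})$. Define $w\ge0$ by $R_{21}=C(w/(1+P))$, and put $M=(M_{11},M_{21})$.

**Step 1: splitting the second input.** Fano's inequality gives $h(X_1+Z_1|S)=g(1+P)$. Hence $X_1+Z_1$ is white given $(S,M_{21},M_{22})$. Let $\phi(\tau)=h(W+\sqrt\tau\,G|S,M_{22})$. Fano's inequality and Lemma 2(i) give
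$$
\begin{aligned}
R_{21}&=I(M_{21};Y_1|S,M_{22})=\phi(1+P)-g(1+P),\\
R_{22}&=I(M_{22};Y_2|S)=h(W+Z_2|S)-\phi(N).
\end{aligned}
$$
Thus $\phi(1+P)=g(w+1+P)$, which implies $w\le NP_2$. The conditional entropy power inequality gives $\phi(\tau)\ge g(w+\tau)$ for $\tau\ge1+P$. Therefore $R_{22}\le g(D)-g(N+w)$, which is the first claim of Lemma 1. Its second claim follows from Section IV and closure, since $\Delta=a^2$ without states.

Assume from now on that the rates equal $\mathbf R(w)$ with $s>0$, and that (D) fails. Then
$$
h(W+Z_2|S)=g(D),\qquad \phi(N)=g(w+N). \tag{4}
$$
Entropy power is concave in the variance of added Gaussian noise [22]. Geometric means preserve concavity, so $e^{2\phi(\tau)}$ is concave. Since $\phi(\tau)=g(w+\tau)$ at the two points $1+P<N$, the lower bound above is an equality for all $\tau\ge1+P$.

The derivative of mutual information in the SNR is half the MMSE [23], and the MMSE is nonincreasing in the SNR. So the per-letter MMSE of $W$ given $(S,M_{22},W+\sqrt\tau\,G)$ is at most $2\tau C(w/\tau)\le w$. Choose $\tau_n\to\infty$ slowly enough that this bound holds for $\Theta=W+\sqrt{\tau_n}\,G$. Then $I(W;\Theta)=0$. Define
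$$
\mathcal G=(S,M_{22},\Theta),\qquad \Omega=(\mathcal G,M),\qquad W_0=\mathbb E[W|\mathcal G],\qquad W'=W-W_0 .
$$
Conditioning on $\Theta$ does not change $\phi$. Lemma 2(iii) and (4) now give the following facts.

- $\|W'\|^2=w$, $\|W_0\|^2=s$, and $I(M;\mathcal G)=0$.
- $X_1+Z_1$ is white given $(\mathcal G,M_{21})$.
- $W'+\sqrt\tau\,G$ is white given $(\mathcal G,M_{11})$ for $\tau\ge1+P$.
- $W_0+\sqrt{N+w}\,G$ is white given $(S,M_{11})$.
- $\mathbb E[W_0|S,M_{11}]\approx0$ and $\mathbb E[W'|S,M_{11}]=0$.

In particular, $X_1,W',W_0,S,Z_1,Z_2$ have the Gram matrix of the Gaussian model. Define $\Sigma,V,V',U,B$ by (1), and put $q=\|\Sigma\|^2$.

**Step 2: the second receiver.** Replace $W'+Z_2$ by an equivalent Gaussian vector independent of $\mathcal G$, and call the resulting output $Y_2^\circ$. By Lemma 2(i), $I(M_{22};Y_2^\circ)=C(s/(N+w))$.

Apply Lemma 3 with $\mathcal G$ in place of $\Omega$, input $W_0$ and state $S_2$. Part (i) supplies $\tilde V$, and part (ii) gives
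$$
I(\tilde V,M_{22};S)\le C(s\|S_2\|^2/D^2)=I^*(V;S). \tag{5}
$$
By Lemma 2(iii), the error of the linear estimate of $S$ from $\tilde V$ is white given $(\tilde V,M_{22})$.

It follows that $Y_2^\circ$ and $\Sigma+\sqrt u\,G$ are observations of $\tilde V$, at their SNRs in the Gaussian model. The first is white. Lemma 4 and (2) give
$$
\mathsf H(V)\ge I^*(V;Y_2), \tag{6}
$$
$$
\Sigma+\sqrt u\,G\ \text{ is white whenever } u>0 \text{ and } u\ge w+\Delta. \tag{7}
$$

**Step 3: the first receiver.** Since (D) fails, $w+\Delta<A$. By (7), Lemma 3 applies to $Y_1$ with input $X_1+W'$, state $\Sigma$ and message $M$. It gives
$$
\mathsf H\Big(X_1+W'+\frac{P+w}A\Sigma\ \Big|\ Y_1,M\Big)=0. \tag{8}
$$

If $w>0$, replace $X_1+Z_1$ by an equivalent Gaussian vector independent of $(\mathcal G,M_{21})$, obtaining $Y_1^\circ\approx Y_1$. Lemma 3, with input $W'$ and message $M_{21}$, gives $\mathsf H(V'|Y_1^\circ,M_{21})=0$. We may replace $Y_1^\circ$ by $Y_1$ here, by Lemma 2(i) applied to $Y_1$ and to the pair $(Y_1,V'+\delta G)$.

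Subtracting $V'$ from the vector in (8) leaves $(P/A)B$. Hence $\mathsf H(B|Y_1,M)=0$. For $w=0$ this follows directly from (8). We can therefore choose $F=(\tilde B,\tilde V')$ with $I(F;\Omega|Y_1,M)=0$. Lemma 3(ii) gives
$$
I(\tilde B,\tilde V';\Omega|M)\le C\big((P+w)q/A^2\big)=I^*(B,V';\Sigma). \tag{9}
$$

**Step 4: the first encoder.** Let $\tilde U=\tilde B-\tilde V$. This is $U$ plus vanishing noise independent of $\Omega$, and $U$ is a function of $(S,M_{11})$. We claim that
$$
I(\tilde U;\Omega|M_{11})=I(\tilde U;S|M_{11})\le I^*(U;S). \tag{10}
$$

Apply Lemma 3 to $Y_1$ again, now with $K=(\tilde V,M_{22})$ adjoined to $\Omega$. Its whiteness assumption holds by Step 2. We get
$$
h(Y_1|K)=h^*(Y_1|V),\qquad I(F;S|M,K)\le I^*(B,V';S|V). \tag{11}
$$
Put $\mathcal F=(M,K,F)$. By (5) and (11), $h(S|\mathcal F)\ge h^*(S|U,V,V')$. So the error of the corresponding linear estimate of $S$ is white given $\mathcal F$.

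It remains to reduce the conditioning to $\mathcal F_1=(\tilde U,M_{11})$. Change coordinates in the pair $S$ so that $\operatorname{Cov}^*(S|U)$ is the identity. In the Gaussian model, the density of $S$ given $(U,V,V')$ is proportional to $p(S|U)\,p(V|S)\,p(V'|V,S)$. Its score is therefore $r_1+r_2$, where $r_1$ is the score given $U$ and $r_2$ is linear in $(W_0,W')$. We have $\|r_1\|^2=2$.

Let $S^\epsilon=S+\epsilon G$. By Lemma 2(iv), the score of $S^\epsilon$ given $\mathcal F$ tends in norm to $r_1+r_2$ as $\epsilon\to0$. The score given $\mathcal F_1$ is its conditional expectation given $(S^\epsilon,\mathcal F_1)$. The last fact in Step 1 gives $\mathbb E[r_2|S^\epsilon,\mathcal F_1]\approx0$. So the score given $\mathcal F_1$ has squared norm at most $2+o(1)$, and Stam's inequality yields
$$
h(S^\epsilon|\mathcal F_1)\ge h^*(S|U)-o(1).
$$
Since $G$ is independent of $\mathcal F$,
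$$
h(S^\epsilon|\mathcal F_1)-h(S|\mathcal F_1)=I(G;S^\epsilon|\mathcal F_1)\le I(G;S^\epsilon|\mathcal F)=o(1).
$$
This proves (10).

By (10) and Lemma 2(iii), the error of the linear estimate of $S$ from $\tilde U$ is white given $\mathcal F_1$. Thus the white vector $S_1-\alpha S_2$ is an observation of $\tilde U$ given $M_{11}$. If that vector is zero, use pure noise instead. Lemma 4 applies to $\tilde U$ given $M_{11}$, with
$$
c(\gamma_0)=I^*(U;S),\qquad \gamma_0<1/t. \tag{12}
$$
Together with (10), this shows that $I(U;\sqrt\gamma\,U+G|M_{11})$ is constant for $\gamma\ge1/t$. Two independent Gaussian observations are equivalent to one at the sum of their SNRs. Hence
$$
\mathsf H(U\mid U+\sqrt t\,G,\ M_{11})=0. \tag{13}
$$

**Step 5: an auxiliary output.** Let $w>0$ and $\tau>1+P$. Take $\kappa=0$; if $\Delta\le0$, we also allow $\kappa=(1+P)/A$. Put
$$
K=\kappa\Sigma+\sqrt\tau\,G,\qquad O=V'+K=W'+\lambda\Sigma+\sqrt\tau\,G,\qquad \lambda=\kappa+\frac wA .
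$$
The same $G$ is used throughout this step. We claim that
$$
h(O|\tilde B,M_{11})\ge h^*(O|B). \tag{14}
$$

Lemma 3 applies to $Y_1$ with this $K$. For $\kappa=0$ this is Step 3. For the other value, $K$ and an independent observation of $\Sigma$ at noise variance $u$ have combined SNR $\kappa^2/\tau+1/u$. At $u=A$ this is less than $(2A-w)/A^2<1/w$. So (7) supplies the whiteness assumption for some $u<A$.

By Lemma 2(i), we may replace $O$ by $\tilde V'+K$ in proving (14). Let $\Pi$ denote conditional expectation given $(O,\tilde B,M_{11})$, which is now a function of $(M,K,F)$. The score in (14) is $\rho=\Pi G/\sqrt\tau$.

Given $(\mathcal G,M_{11},\tilde B)$, the score of $O$ is equivalent to $(O-\lambda\Sigma)/(w+\tau)$. This follows from Step 1 and Lemma 2(iv), because $\tau>1+P$. Hence
$$
\rho\approx\frac{O-\lambda\Pi\Sigma}{w+\tau},\qquad \Pi W'\approx w\rho. \tag{15}
$$
Lemma 3(iii) shows that
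$$
\Pi\Big[\frac\Sigma q-\frac{X_1+W'+Z_1}A-\frac{\kappa G}{\sqrt\tau}\Big]\approx0,
$$
since the bracket is a multiple of the error of the linear estimate of $\Sigma$ from $(Y_1,K)$. Use $\Pi Z_1=0$, the identity $X_1/A=(B-\Sigma)/t$, and (15). The result is
$$
\Big(\frac1q+\frac1t+\frac{\lambda^2}{w+\tau}\Big)\Pi\Sigma\approx\frac Bt+\frac{\lambda O}{w+\tau}.
$$
So $\Pi\Sigma$ is the Gaussian-model estimate of $\Sigma$ from $(B,O)$. By (15), $\rho$ is the Gaussian-model score of $O$ given $B$. Stam's inequality proves (14).

### C. Proof of Theorem 1, case (a)

We bound $\mathsf H(V|\tilde B,M_{11})$ from both sides. Since $V\approx\tilde B-U$, equation (13) gives
$$
\mathsf H(V|\tilde B,M_{11})=I(U;U+\sqrt t\,G\,|\,\tilde B,M_{11})\le C\big(v(t)/t\big). \tag{16}
$$
Here we used $\operatorname{Var}^*(U|B)=\operatorname{Var}^*(V|B)=v(t)$.

For the lower bound, take $O$ from Step 5 with $\kappa=0$, and let $V^\delta=V+\delta G$. Then
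$$
I(V;V^\delta|\tilde B,M_{11})=I(O;V^\delta|\tilde B,M_{11})+I(V;V^\delta|O,\tilde B,M_{11}).
$$
The first term is at least $I^*(O;V^\delta|B)$, by (14) and the Gaussian maximum entropy bound.

In the second term, condition further on $(Y_1,M,K,F)$. The vector $K$ is pure noise, $I(F;\Omega|Y_1,M)=0$, and $H(M|Y_1)=0$. So this term is at least
$$
I(V;V^\delta|Y_1)=I(V;V^\delta)-I(V^\delta;Y_1).
$$
Data processing and (11) give $I(V^\delta;Y_1)\le I(\tilde V;Y_1)\le I^*(V;Y_1)$. Letting $\delta\to0$ and using (6), we obtain
$$
\mathsf H(V|\tilde B,M_{11})\ge I^*(V;O|B)+I^*(V;Y_2)-I^*(V;Y_1). \tag{17}
$$

Let $\tau\downarrow1+P$. In the Gaussian model, $O$ then observes $\Sigma$ at SNR $\gamma_1=w^2/A^3$, and $1/t+\gamma_1\le1/A$. Put
$$
\nu(\gamma)=v(1/\gamma),\qquad \theta=\frac{\nu(1/t+\gamma_1)}{\nu(1/A)} .
$$
Inequalities (16) and (17) become
$$
\frac1d\le\frac\theta{\nu(1/t)}+\frac\theta t. \tag{18}
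$$

We have $\nu(\gamma)=\nu(0)(1+\gamma q')/(1+\gamma q)$, where $q'=\operatorname{Var}^*(\Sigma|V)\le q$. Thus $\log\nu$ is convex and $\gamma\nu(\gamma)$ is increasing. Conditioning further on $S$ shows that $1/\nu(\gamma)\le1/s+\gamma$. These properties give
$$
\frac\theta{\nu(1/t)}\le\frac1{\nu(1/A-\gamma_1)}\le\frac1s+\frac1A-\gamma_1,\qquad
\theta\le\frac{1/A}{1/t+\gamma_1}.
$$
Since $1/d=1/s+1/(N+w)$, inequality (18) implies
$$
\frac1{N+w}\le\frac1A-\frac{w^2}{A^3}+\frac P{PA+w^2}. \tag{19}
$$

Put $x=w/(1+P)$. In case (a), $x>2$ and $N\le(1+P)x^2/4$. The last term of (19) increases if $P$ is replaced by $1+P$ with $A$ fixed. Therefore
$$
\frac4{x^2+4x}\le\frac{1+2x}{(1+x)^3}+\frac1{1+x+x^2}.
$$
Clear denominators and write $x=2+y$. The inequality becomes
$$
y^5+8y^4+22y^3+22y^2+8y+12\le0,
$$
which is false for $y>0$. ∎

### D. Proof of Theorem 1, cases (b) and (c)

We first show that, in both cases,
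$$
I(\tilde B;\Omega|M_{11})\le I^*(B;\Sigma)=\tfrac12\log\big(\|B\|^2/t\big). \tag{20}
$$
The conditioning may be changed from $M_{11}$ to $M$, since $I(\tilde B;M_{21}|M_{11})=0$. For $w=0$, (20) is then (9).

For $w>0$ we have $\Delta\le0$, so we may take $O$ from Step 5 with $\kappa=(1+P)/A$, that is, with $\lambda=1$. By (14),
$$
\begin{aligned}
I(\tilde V';\Omega|\tilde B,M)&\ge I(\tilde V';O|\tilde B,M)\\
&\ge h(O|\tilde B,M_{11})-R_{21}-h^*(O|B,V')\\
&\ge I^*(V';O|B)-R_{21}.
\end{aligned}
$$
Let $\tau\downarrow1+P$. In the limiting Gaussian model, $V'-(w/A)O$ is independent of $(O,\Sigma,B)$. Hence
$$
I^*(V';O|B)=I^*(V';O,\Sigma|B)=I^*(V';\Sigma|B)+R_{21}.
$$
Thus $I(\tilde V';\Omega|\tilde B,M)\ge I^*(V';\Sigma|B)$. Subtracting this from (9) proves (20).

To bound the same information from below, consider
$$
T=U+\alpha\big(W_0+\sqrt{N+w}\,G+S_2\big).
$$
In the Gaussian model, $B-T$ is independent of $T$ and has variance $d$. By Step 1, the vector $W_0+\sqrt{N+w}\,G$ is white given $(S,M_{11},\tilde U)$. By Step 4, $T$ is therefore an observation of $\tilde U$ given $M_{11}$. Lemma 4, (12) and the maximum entropy bound give
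$$
I(\tilde B;\Omega|M_{11})\ge I(\tilde B;T|M_{11})\ge\frac12\log\frac{\|B\|^2}d-\Big[\frac12\log\frac t{\operatorname{Var}^*(U|T)}\Big]^+ .
$$
Comparison with (20) yields
$$
d\ge\min\{t,\ \operatorname{Var}^*(U|T)\}. \tag{21}
$$

Since (L) fails, $d<t$. So $\operatorname{Var}^*(T-U\,|\,T)\le d$. Put $\sigma=s/(N+w)$, so that $s=(1+\sigma)d$ and $\alpha^2D=\sigma d$. For the optimal linear coefficient $\beta$, we obtain
$$
(1-\beta)^2\sigma d+\beta^2t+\|\alpha S_2-\beta S_1\|^2\le d. \tag{22}
$$
This implies $(1-\beta)^2\sigma+\beta^2\le1$. If $\sigma>1$, it follows that $\beta>0$ and $0\le1-\beta\le2\beta/(\sigma-1)$.

Use the same coefficient to estimate $V$ from $\Sigma+\sqrt u\,G$. By (22) and $d<t$,
$$
\begin{aligned}
v(u)&\le(1-\beta)^2(1+\sigma)d+\beta^2u+\|\alpha S_2-\beta S_1\|^2\\
&\le d+(1-\beta)^2d-\beta^2(t-u)\\
&<d+\beta^2t\Big(\frac4{(\sigma-1)^2}-1+\frac ut\Big).
\end{aligned}
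$$
By (2), for $\sigma>1$ and $u\ge0$,
$$
\frac4{(\sigma-1)^2}\le1-\frac ut\quad\Longrightarrow\quad u<w+\Delta. \tag{23}
$$

In case (c), take $u=1+P$. Here $w=0$, $\sigma=P_2$ and $1-u/t=1/(1+P)$, so the premise of (23) holds. We get $\Delta>1+P$, which contradicts the failure of (D).

In case (b), we may assume $w<2N$, since otherwise case (a) applies. Then $1+\sigma=N(1+P_2)/(N+w)>13/3$, so $4/(\sigma-1)^2<36/49<3/4$. Take $u=w$, for which $u/t=Pw/(1+P+w)^2<1/4$. Now (23) gives $\Delta>0$, a contradiction. ∎

## References

[1] S. Vishwanath, N. Jindal, and A. Goldsmith, "The 'Z' channel," *Proc. IEEE GLOBECOM*, 2003.

[2] N. Liu and S. Ulukus, "On the capacity region of the Gaussian Z-channel," *Proc. IEEE GLOBECOM*, 2004.

[3] H.-F. Chong, M. Motani, and H. K. Garg, "Capacity theorems for the 'Z' channel," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[4] S. I. Gel'fand and M. S. Pinsker, "Coding for channels with random parameters," *Probl. Control Inf. Theory*, vol. 9, 1980.

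[5] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[6] Y.-H. Kim, A. Sutivong, and S. Sigurjónsson, "Multiple user writing on dirty paper," *Proc. IEEE ISIT*, 2004.

[7] S. Hajizadeh and M. Monemizadeh, "State-dependent Z channel," arXiv:1301.6272.

[8] L. Zhang, J. Jiang, and S. Cui, "Interference channel with state information," arXiv:1104.3661.

[9] S. Ghasemi-Goojani and H. Behroozi, "On the achievable rate-regions for state-dependent Gaussian interference channel," arXiv:1301.5535.

[10] R. Duan, Y. Liang, and S. Shamai, "State-dependent Gaussian interference channels: Can state be fully canceled?" *IEEE Trans. Inf. Theory*, vol. 62, pp. 1957–1970, 2016.

[11] Y. Sun, R. Duan, Y. Liang, and S. Shamai, "State-dependent interference channel with correlated states," *IEEE Trans. Inf. Theory*, vol. 65, 2019; arXiv:1806.00937.

[12] A. Khisti, U. Erez, A. Lapidoth, and G. W. Wornell, "Carbon copying onto dirty paper," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

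[13] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[14] R. Bustin, H. V. Poor, and S. Shamai, "The effect of maximal rate codes on the interfering message rate," *Proc. IEEE ISIT*, 2014.

[15] P. Bergmans, "A simple converse for broadcast channels with additive white Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[16] U. Erez, S. Shamai, and R. Zamir, "Capacity and lattice strategies for canceling known interference," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[17] S. Sridharan, A. Jafarian, S. Vishwanath, and S. A. Jafar, "Capacity of symmetric K-user Gaussian very strong interference channels," *Proc. IEEE GLOBECOM*, 2008.

[18] T. Philosof, R. Zamir, U. Erez, and A. Khisti, "Lattice strategies for the dirty multiple access channel," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

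[19] O. Ordentlich and U. Erez, "A simple proof for the existence of 'good' pairs of nested lattices," *IEEE Trans. Inf. Theory*, vol. 62, 2016; arXiv:1209.5083.

[20] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Inf. Control*, vol. 2, 1959.

[21] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[22] M. H. M. Costa, "A new entropy power inequality," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[23] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.
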